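# A Calculus Proof of the Characterization of Interpolating Curves Minimizing $L^\infty$ Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaya and Noakes used a maximum principle for multiprocesses to describe the curves in $\mathbb{R}^n$ that pass through given points at given times and have the least $L^\infty$-norm of acceleration. We derive their optimality conditions from one integration by parts and the minimization of one smooth function of finitely many variables. No maximum principle, separation theorem or duality theorem is used. The argument also shows that the conditions are sufficient, and that all optimal curves have the same multipliers. Their structure theorem, their closed form expressions for nonsingular segments that are not piecewise quadratic, and their singularity test for four points follow in a few lines each. For four points we also decide the boundary case of the test.

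**Key words:** Interpolation, splines, minimax acceleration, multipliers, singular control.

**MSC 2020:** Primary 65D05, 49K15; Secondary 41A15, 65D07.

## 1 Introduction

Fix times $t_0<t_1<\dots<t_N$, with $N\ge 2$, and points $p_0,\dots,p_N\in\mathbb{R}^n$, with $n\ge1$. An *interpolant* is a curve $z:[t_0,t_N]\to\mathbb{R}^n$ with Lipschitz velocity such that $z(t_i)=p_i$ for all $i$. This paper concerns the problem

$$
\text{(P)}\qquad \text{minimize}\quad \|\ddot z\|_\infty:=\operatorname*{ess\,sup}_{t_0\le t\le t_N}\|\ddot z(t)\|\quad\text{over all interpolants } z,
$$

where $\|\cdot\|$ is the norm of the Euclidean inner product $\langle\cdot,\cdot\rangle$. We write $\alpha$ for the optimal value.

The scalar problem was studied by Favard [7], and later by Karlin [8] and de Boor [3] in connection with perfect splines. Micchelli [11] treated curves in $\mathbb{R}^n$. Kaya and Noakes [9] described all solutions, including those whose acceleration has nonconstant length. They showed that the acceleration of an optimal curve points opposite to a piecewise affine adjoint variable wherever that variable is nonzero. From this they obtained a structure theorem, closed form expressions, and a singularity test for four points [9, Theorems 2–4].

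The substantial step is the existence of the adjoint variable, and there are two established routes to it. The one in [9] adds state variables, splits the problem into stages, and applies the maximum principle for multiprocesses [2, 6]. Noakes [12] also uses a maximum principle, for the Riemannian version of the problem.

The other route is the duality of Krein's $L$-problem of moments [10], which de Boor [3] applied to interpolation. It is the shortest earlier argument known to us. The data define a linear functional on a spline subspace of $L^1$. One extends this functional by the Hahn–Banach theorem, represents the extension by an $L^\infty$ function, chooses a spline at which the functional attains its norm, and examines equality in Hölder's inequality. A variant uses a supporting hyperplane to a convex set of moments in place of the extension. For curves, the closest work by linear methods is [11, Section 4]; as noted in [12, Example 3], it already yields the form of the nonsingular segments.

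Our proof keeps the elementary parts of the duality argument and removes the extension, representation and separation theorems. In their place we set a derivative equal to zero. If an interpolant $z$ with $\gamma=\|\ddot z\|_\infty>0$ has no adjoint variable, then the smooth function

$$
\mu\longmapsto\int_{t_0}^{t_N}\Big(\gamma\sqrt{1+\|\mu\|^2}+\langle\mu,\ddot z\rangle\Big)\,dt
$$

has a minimizer $\nu$ among the linear splines vanishing at both ends. The vanishing of its derivative says that $-\gamma\nu/\sqrt{1+\|\nu\|^2}$ is the acceleration of an interpolant. That interpolant is strictly better than $z$. There is no limiting process, and singular intervals need no separate treatment.

Replacing separation by the minimization of a smooth function is a known device. See the proof of Gordan's theorem in [5, Section 2.2], and the entropy methods for moment problems in [1, 4]. What we contribute is its use for Problem (P), with the integrand above, and the resulting short proofs of all three theorems of [9].

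Theorem 1 gives the optimality conditions. Theorems 2, 3 and 4 contain the theorems with the same numbers in [9]. Theorem 4 also settles the case of equality in the four-point test, which is left undecided in [9, Remark 4]. None of the cited results is used in the proofs.

Section 2 proves Theorem 1 and identifies its multipliers with the adjoint variables of [9]. Section 3 derives the other theorems, Section 4 gives an example, and Section 5 concludes.

## 2 Formulation in Terms of Linear Splines

We call $[t_{i-1},t_i]$ *stage $i$* and put $h_i:=t_i-t_{i-1}$. Integrals without limits are over $[t_0,t_N]$. "Quadratic" means polynomial of degree at most two.

Let $S$ be the space of continuous functions $\mu:[t_0,t_N]\to\mathbb{R}^n$ that are affine on each stage and vanish at $t_0$ and $t_N$. The values $\mu(t_1),\dots,\mu(t_{N-1})$ are arbitrary and determine $\mu$, so $S$ has dimension $n(N-1)$.

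**Lemma 1** *Let $z$ be an interpolant and let $f\in L^\infty(t_0,t_N;\mathbb{R}^n)$. Then $f$ is the acceleration of an interpolant if, and only if,*

$$
\int\langle\mu,\ddot z-f\rangle\,dt=0\quad\text{for all }\mu\in S. \tag{1}
$$

*Proof.* On each stage, solve $\ddot y=f$ with $y(t_{i-1})=p_{i-1}$ and $y(t_i)=p_i$. This determines a continuous curve $y$, and $f$ is the acceleration of an interpolant exactly when $\dot y$ has no jump at $t_1,\dots,t_{N-1}$.

Integrate by parts on each stage. The term $\int_{t_{i-1}}^{t_i}\langle\dot\mu,\dot z-\dot y\rangle\,dt$ is zero, because $\dot\mu$ is constant on the stage and $z-y$ vanishes at both ends. Adding the boundary terms, and using the continuity of $\dot z$, gives

$$
\int\langle\mu,\ddot z-f\rangle\,dt=\sum_{i=1}^{N-1}\big\langle\mu(t_i),\,\dot y(t_i^+)-\dot y(t_i^-)\big\rangle .
$$

The vectors $\mu(t_i)$ are arbitrary, so (1) holds exactly when all the jumps vanish. $\square$

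### 2.1 The optimality conditions

Let $z$ be an interpolant and put $\gamma:=\|\ddot z\|_\infty$. A *multiplier* of $z$ is a nonzero $\lambda\in S$ such that

$$
\ddot z(t)=-\gamma\,\frac{\lambda(t)}{\|\lambda(t)\|}\quad\text{for a.e. } t \text{ with } \lambda(t)\ne0. \tag{2}
$$

**Theorem 1** *An interpolant solves Problem (P) if, and only if, it has a multiplier. All solutions have the same multipliers.*

*Proof.* With $z$ and $\gamma$ as above, define

$$
D(\mu):=\int\big(\gamma\|\mu\|+\langle\mu,\ddot z\rangle\big)\,dt,\qquad\mu\in S.
$$

By the Cauchy–Schwarz inequality the integrand is nonnegative a.e. By its equality case, the multipliers of $z$ are exactly the nonzero $\lambda\in S$ with $D(\lambda)=0$.

*Necessity.* Suppose that $z$ has no multiplier. Then $\gamma>0$, and $D$ is positive on the unit sphere of the finite-dimensional space $S$. Since $D$ is continuous and positively homogeneous, $D(\mu)\to\infty$ as $\mu\to\infty$. The smooth function

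$$
J(\mu):=\int\Big(\gamma\sqrt{1+\|\mu\|^2}+\langle\mu,\ddot z\rangle\Big)\,dt\ \ge\ D(\mu)
$$

therefore attains its minimum at some $\nu\in S$. Its derivative at $\nu$ in each direction $\mu\in S$ vanishes:

$$
\int\langle\mu,\ddot z-f\rangle\,dt=0,\qquad\text{where}\quad f:=-\frac{\gamma\,\nu}{\sqrt{1+\|\nu\|^2}} .
$$

By Lemma 1, $f$ is the acceleration of an interpolant. Since $\nu$ is bounded, $\|f\|_\infty<\gamma$. So $z$ is not optimal.

*Sufficiency.* Let $\lambda$ be a multiplier of $z$, and let $y$ be any interpolant with $\|\ddot y\|_\infty\le\gamma$. By Lemma 1,

$$
\int\big(\gamma\|\lambda\|+\langle\lambda,\ddot y\rangle\big)\,dt=D(\lambda)=0 .
$$

This integrand is also nonnegative, so $y$ satisfies (2). Since $\lambda\neq0$ on a set of positive measure, $\|\ddot y\|_\infty=\gamma$. Hence $z$ is optimal, and $\lambda$ is a multiplier of every optimal $y$. $\square$

From now on, a *multiplier* means a multiplier of the solutions of (P), so that (2) holds with $\gamma=\alpha$.

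**Remark 1** Solutions exist, although the proofs do not need this. Along a minimizing sequence the velocities have a common Lipschitz constant and a fixed mean over stage 1. By the Arzelà–Ascoli theorem a subsequence converges in $C^1$, and the limit is optimal.

### 2.2 Relation to the adjoint variables

This subsection only checks that nothing in [9] is lost by working with multipliers. In [9] one writes $\ddot z=\alpha u$ with $\|u\|\le1$. The conclusion of the maximum principle [9, (10)–(13)] is that there are a number $\lambda_0\ge0$, a function $\lambda_1$ constant on each stage, and Lipschitz functions $\lambda_2,\lambda_3$ vanishing at $t_0$ and $t_N$, not all zero, such that

$$
\dot\lambda_2=-\lambda_1,\qquad \dot\lambda_3=-\lambda_0-\langle\lambda_2,u\rangle,\qquad u=-\frac{\lambda_2}{\|\lambda_2\|}\ \text{ where }\lambda_2\ne0, \tag{3}
$$

and such that $H:=\alpha\lambda_0+\langle\lambda_1,\dot z\rangle+\alpha\langle\lambda_2,u\rangle$ is constant on each stage.

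**Proposition 1** *For a solution $z$ of (P), the functions $\lambda_2$ occurring in such systems are exactly the multipliers. One can always take $\lambda_0>0$.*

*Proof.* Given such a system, $\lambda_2$ lies in $S$ and satisfies (2). If $\lambda_2$ were identically zero, then $\lambda_1=0$ and $\dot\lambda_3=-\lambda_0$. The boundary conditions would then force $\lambda_0=0$ and $\lambda_3=0$, which is excluded. So $\lambda_2$ is a multiplier.

Conversely, let $\lambda$ be a multiplier. By (2) we can choose $u$ with $u=-\lambda/\|\lambda\|$ where $\lambda\ne0$. Let $\lambda_0>0$ be the mean value of $\|\lambda\|$, and put

$$
\lambda_1:=-\dot\lambda,\qquad\lambda_2:=\lambda,\qquad\lambda_3(t):=\int_{t_0}^t\big(\|\lambda(\tau)\|-\lambda_0\big)\,d\tau .
$$

Then (3) and the boundary conditions hold, and $H=\alpha\lambda_0+\langle\lambda_1,\dot z\rangle-\alpha\|\lambda\|$. On a stage where $\lambda\equiv0$ we have $H=\alpha\lambda_0$. On any other stage $H$ is Lipschitz, with $\dot H=\langle\lambda_1,\ddot z+\alpha\lambda/\|\lambda\|\rangle=0$ a.e. $\square$

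## 3 Results

Following [9], we call a stage *singular* for a multiplier $\lambda$ if $\lambda$ vanishes identically on it, and *nonsingular* otherwise. On a nonsingular stage the affine function $\lambda$ has at most one zero, so

$$
\ddot z=-\alpha\,\lambda/\|\lambda\|\quad\text{a.e. on every nonsingular stage.} \tag{4}
$$

**Theorem 2** *Every solution $z$ of (P) has a multiplier, and the following statements hold for every multiplier $\lambda$.*

*(a) At least one stage is nonsingular.*

*(b) On a nonsingular stage, $\|\ddot z\|=\alpha$ a.e.*

*(c) If stage $1$ is nonsingular, then $z$ is quadratic on it. The same holds for stage $N$.*

*(d) If $\|\ddot z\|<\alpha$ a.e. on a subinterval of positive length of a stage, then that stage is singular.*

*(e) On a singular stage, $\|\ddot z\|\le\alpha$ a.e.*

*Proof.* Theorem 1 supplies a multiplier. Multipliers are nonzero, which is (a). Equation (4) gives (b), and (b) gives (d). On stage 1 we have $\lambda(t)=(t-t_0)\lambda(t_1)/h_1$, and on stage $N$ we have $\lambda(t)=(t_N-t)\lambda(t_{N-1})/h_N$. In both cases the direction of $\lambda$ is constant, so (4) gives (c). Finally, (e) holds because $\|\ddot z\|_\infty=\alpha$. $\square$

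### 3.1 Three Points

Let $P$ be the quadratic with $P(t_i)=p_i$ for $i=0,1,2$. Let $B$ be the continuous scalar function, affine on each stage, that equals $1$ at $t_1$ and $0$ at the other nodes.

**Proposition 2** *If some multiplier has the form $Bc$ with $c\in\mathbb{R}^n$, then every solution equals $P$ on $[t_0,t_2]$, and $\alpha=\|\ddot P\|$. In particular, for $N=2$ the only solution is $P$.*

*Proof.* By (4), $\ddot z=-\alpha c/\|c\|$ a.e. on $[t_0,t_2]$. So $z$ is quadratic there and must equal $P$. For $N=2$, every element of $S$ has the form $Bc$. $\square$

### 3.2 Four or More Points

#### 3.2.1 Closed forms on nonsingular stages

On stage $i$, write the multiplier as $\lambda(t)=w_i-tv_i$. Then $v_i$ is the value of the adjoint variable $\lambda_1$ on that stage. Since $\lambda(t_0)=0$,

$$
w_i=t_{i-1}v_i-\sum_{k<i}h_kv_k .
$$

When $v_i$ and $w_i$ are linearly independent, define

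$$
e:=\frac{v_i}{\|v_i\|},\qquad r:=\frac{\langle w_i,v_i\rangle}{\|v_i\|^2},\qquad q:=\frac{rv_i-w_i}{\|v_i\|},
$$

$$
R(t):=\sqrt{(t-r)^2+\|q\|^2},\qquad L(t):=\ln\big(t-r+R(t)\big),
$$

$$
F:=R\,e+L\,q,\qquad G:=\tfrac12\big((t-r)R+\|q\|^2L\big)\,e+\big((t-r)L-R\big)\,q .
$$

Independence gives $q\ne0$. Hence $R(t)>|t-r|$, and these functions are well defined and smooth.

**Theorem 3** *Let $z$ solve (P), and let stage $i$ be nonsingular for a multiplier $\lambda$.*

*(a) If $i=1$ or $i=N$, then on that stage*

$$
z(t)=p_{i-1}+\frac{t-t_{i-1}}{h_i}(p_i-p_{i-1})+(t-t_{i-1})(t-t_i)\,a_i,
$$

*where $a_1=\dfrac{\alpha v_1}{2\|v_1\|}$ and $a_N=-\dfrac{\alpha v_N}{2\|v_N\|}$.*

*(b) If $v_i$ and $w_i$ are linearly dependent, then $z$ consists on stage $i$ of one quadratic piece, or of two with opposite accelerations.*

*(c) If $v_i$ and $w_i$ are linearly independent, and so in particular if $z$ is not piecewise quadratic on stage $i$, then on that stage*

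$$
\begin{aligned}
\ddot z(t)&=\frac{\alpha}{\|v_i\|}\,\frac{tv_i-w_i}{R(t)},\\
\dot z(t)&=\dot z(t_{i-1})+\alpha\,[F(t)-F(t_{i-1})],\\
z(t)&=p_{i-1}+[\dot z(t_{i-1})-\alpha F(t_{i-1})](t-t_{i-1})+\alpha\,[G(t)-G(t_{i-1})].
\end{aligned}
$$

*Proof.* (a) We have $\lambda=-(t-t_0)v_1$ on stage 1 and $\lambda=(t_N-t)v_N$ on stage $N$. So (4) gives $\ddot z=2a_i$, and the two end values determine $z$.

(b) Here $\lambda=\varphi d$ on the stage, with $d$ a unit vector and $\varphi$ a nonzero scalar affine function. By (4), $\ddot z=-\alpha\,(\operatorname{sgn}\varphi)\,d$, and $\varphi$ changes sign at most once.

(c) We have $\langle e,q\rangle=0$ and $-\lambda=\|v_i\|\big((t-r)e+q\big)$. Hence $\|\lambda\|=\|v_i\|R$, and (4) gives the first formula. From $\dot R=(t-r)/R$ and $\dot L=1/R$ we get

$$
\dot F=\frac{(t-r)e+q}{R}=-\frac{\lambda}{\|\lambda\|},\qquad\dot G=F .
$$

Integrating (4) twice gives the other two formulas. $\square$

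**Remark 2** With $s:=\|w_i\|^2/\|v_i\|^2=r^2+\|q\|^2$ we have $R^2=t^2-2rt+s$, and $F$ and $G$ are the functions (24) and (26) of [9]. Both alternatives in (b) are called quadratic in [9, Lemma 1]. So the hypothesis of [9, Theorem 3] places stages $2,\dots,N-1$ in case (c). For $N\ge3$, it follows that $\lambda(t_1)$ and $\lambda(t_{N-1})$ are nonzero. Thus (a) applies to both end stages, and the recursion in (c) starts from $\dot z(t_1)=(p_1-p_0)/h_1+h_1a_1$.

#### 3.2.2 The singularity test for four points

Let $N=3$, and let $Q$ be the quadratic with $Q(t_i)=p_i$ for $i=1,2,3$. Put

$$
a_L:=\tfrac12\ddot P,\qquad p_3^c:=p_2+h_3\dot P(t_2),\qquad a_R:=\tfrac12\ddot Q,\qquad p_0^c:=p_1-h_1\dot Q(t_1).
$$

**Theorem 4** *Let $N=3$.*

*(a) Stage $3$ is singular for some multiplier if, and only if,*

$$
\|p_3-p_3^c\|\le h_3^2\,\|a_L\| . \tag{5}
$$

*If (5) holds and $P\ne Q$, then stage $3$ is singular for every multiplier. This is the case, in particular, if (5) is strict.*

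*(b) The same statements hold for stage $1$, with (5) replaced by $\|p_0-p_0^c\|\le h_1^2\,\|a_R\|$.*

*Proof.* Reversing time exchanges (a) and (b), so we prove (a).

A multiplier that vanishes on stage 3 has the form $Bc$. By Proposition 2, any solution $z$ then has $\dot z(t_2)=\dot P(t_2)$, and $\alpha=2\|a_L\|$. Taylor's formula gives

$$
\|p_3-p_3^c\|=\Big\|\int_{t_2}^{t_3}(t_3-t)\,\ddot z(t)\,dt\Big\|\le\frac{\alpha h_3^2}{2}=h_3^2\,\|a_L\| .
$$

Conversely, assume (5). Put $\tilde a:=(p_3-p_3^c)/h_3^2$, so that $\|\tilde a\|\le\|a_L\|$, and define the interpolant

$$
y(t):=\begin{cases}P(t), & t_0\le t\le t_2,\\ p_2+(t-t_2)\dot P(t_2)+(t-t_2)^2\,\tilde a, & t_2\le t\le t_3.\end{cases} \tag{6}
$$

Then $\|\ddot y\|_\infty=2\|a_L\|$, and $-Ba_L$ is a multiplier of $y$. (If $a_L=0$, use $Bc$ with any $c\ne0$.) This multiplier vanishes on stage 3, and $y$ is optimal by Theorem 1.

Now let $\lambda$ be any multiplier, and suppose that $\lambda(t_2)\ne0$. By Theorem 1, $\ddot y=-\alpha\lambda/\|\lambda\|$ a.e. near $t_2$, and the right side is continuous there. Hence $\tilde a=a_L$, so $y=P$ throughout and $P=Q$. Therefore, if $P\ne Q$, then $\lambda(t_2)=0=\lambda(t_3)$ and stage 3 is singular.

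Finally, $P=Q$ gives $p_3-p_3^c=h_3^2a_L$. So strict inequality in (5) implies $P\ne Q$. $\square$

**Remark 3** The exception $P=Q$ is necessary. In that case every nonzero element of $S$ of the form $-\varphi a_L$, with $\varphi\ge0$ scalar, is a multiplier. If $a_L=0$, every nonzero element of $S$ is one. Some of these vanish on stage 3 and some do not.

## 4 An Example

Take the data of [9, Example 1]: $t_i=i/3$, $p_0=(-1,0)$, $p_1=(0,2)$ and $p_2=(1,2)$. Then $P(t)=(3t-1,\,9t(1-t))$, $a_L=(0,-9)$ and $p_3^c=(2,1)$. Condition (5) says that $p_3$ lies in the closed unit disc centered at $(2,1)$. For every such $p_3$, the curve (6) is optimal and $\alpha=18$.

The test in [9] is inconclusive on the boundary circle. By Theorem 4, stage 3 is singular for every multiplier at every point of that circle except $P(1)=(2,0)$. For instance, $p_3=(3,1)$ gives $\ddot y=(0,-18)$ before $t_2$ and $\ddot y=(18,0)$ after $t_2$. The acceleration has full length $\alpha$ on stage 3, yet every multiplier vanishes there.

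## 5 Discussion and Conclusion

The optimality conditions for Problem (P) come down to an alternative. For an interpolant with nonzero acceleration, either $D$ has a nonzero root, which is a multiplier and certifies optimality, or $J$ has a minimizer, which gives a better $C^2$ interpolant by an explicit formula. Lemma 1 explains why this works: the partial gradients of $J$ with respect to the nodal values of $\mu$ are the velocity jumps of the corresponding curve through the data.

The same argument shows that all solutions share their multipliers. This is what shortens the four-point test, since every multiplier can be read off the single explicit curve (6). We have not addressed an explicit singularity test for five or more points, or the numerical methods of [9].
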